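\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\frsb}{\hat{\partial}}
\newcommand{\ssucc}{\sigma_{\textup{succ}}}
\newcommand{\Flow}{F_{\textup{low}}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Complexity Bound for\\
Stochastic Quadratic Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
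We consider SR2, the stochastic proximal method of Lakhmiri, Orban and Lodi for
minimizing a smooth finite sum plus a lower semi-continuous, prox-bounded
regularizer. We give a short proof of its main guarantee: the stopping
criterion is met after $\mathcal{O}(\epsilon^{-2})$ iterations, and the
criticality measure has limit inferior zero. The proof telescopes the
regularization parameter itself. It needs no separate counts of accepted and
rejected steps, no uniform upper bound on the parameter, and no expectation up
to a random time. The bound holds in expectation and, with an integrable random
constant, almost surely for all $\epsilon$ at once. We also recover the
accompanying stationarity results. Two examples show that the constant cannot
be deterministic, and that the original stationarity estimate requires a
convention on zero steps.
\end{abstract}

\section{Introduction}

The problem of interest is
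\begin{equation}\label{eq:pb}
  \min_{x\in\R^n} F(x) := f(x)+\Reg(x),
  \qquad f(x) := \frac1N\sum_{i=1}^N f_i(x),
\end{equation}
where the $f_i$ are differentiable and $\Reg:\R^n\to\R\cup\{+\infty\}$ need not
be convex or continuous. \citet{lol} proposed the method SR2 for~\eqref{eq:pb}.
It takes proximal stochastic gradient steps with step size $1/\sigma_t$, and
uses a ratio test to accept them and to adapt $\sigma_t$. Its criticality
measure, which we write $\mu_t$, is the mean squared length of the step given
that the step is accepted. Their main result is that the first iteration
$t(\epsilon)$ with $\mu_t\le\epsilon^2$ is $\mathcal{O}(\epsilon^{-2})$, and
that $\liminf\mu_t=0$ (their Lemmas~1 and~2 and Theorem~3).

This note contributes
\begin{enumerate}
\item a proof of that result by one telescoping sum, with no additional
  assumption (Theorem~\ref{th:main}, which depends only on the elementary
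  Lemma~\ref{lem:step});
\item proofs of the accompanying stationarity statements, namely their
  Theorems~2 and~4 and Corollary~1, so that the whole analysis is covered;
\item two examples that settle how the original statements must be read.
\end{enumerate}

\subsection{Background and related work}

SR2 is a sampled version of the method R2 of \citet{abo}, which
\citet{dho} later extended to quasi-Newton models. Adaptive methods with random
models have been analyzed in expectation \citep{bcms,ps}, with high probability
\citep{jsx,cqr}, and almost surely with an integrable constant \citep{dsc}.
These stochastic analyses allow noisy function values, which the theory of SR2
does not. On the other hand, their regularizer is absent or convex, and their
criticality measures are different. We know of no proof of the SR2 bound other
than the original one.

\subsection{Motivation and proposed approach}

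An accepted step $s_t$ decreases $F$ by at least a multiple of
$\sigma_t\|s_t\|^2$. The original proof replaces $\sigma_t$ by its lower bound
at this point, and then needs a second argument for the rejected steps. We keep
the factor $\sigma_t$. Each rejection raises $\sigma_t$ by at least a fixed
amount, so this factor already records how long the method has waited since its
last success. The decrease at a successful iteration therefore pays for the
failures that precede it.

\paragraph{Organization}
Section~\ref{sec:overview} recalls the two existing proof techniques.
Section~\ref{sec:sr2} states the method and the assumptions, and
Section~\ref{sec:conv} contains the proofs. The examples are in
Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\paragraph{Notation}
The norm is Euclidean. A sample is a nonempty set $\xi\subseteq\{1,\dots,N\}$,
and $\nabla f(x,\xi):=|\xi|^{-1}\sum_{i\in\xi}\nabla f_i(x)$. We write $\Prob_t$
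and $\E_t$ for probability and expectation given the history $\mathcal{F}_t$
before the sample $\xi_t$ is drawn. This history includes $x_t$ and $\sigma_t$.
The law of $\xi_t$ may be fixed or may depend on the history. We abbreviate
``with probability one'' to w.p.1.

\section{Overview of the counting and potential arguments}\label{sec:overview}

The \emph{counting argument} is standard in adaptive regularization
\citep{cgt}, and is the one that \citet{lol} follow. After showing that nonzero
steps are accepted when $\sigma_t$ is large, they proceed in three stages. They
first deduce a uniform bound $\sigma_t\le\sigma_{\max}$. They then bound the
number $S$ of successes before $t(\epsilon)$, using nested expectations
conditioned on success. Finally, they bound the number $U$ of failures by taking
logarithms in $\sigma_0\gamma_1^U\gamma_3^S\le\sigma_{\max}$, where $\gamma_1$
and $\gamma_3$ are the update factors. A variant of the last stage bounds each
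string of failures separately \citep[e.g.,][]{do}, and also needs the uniform
bound.

Two of these stages are delicate for SR2. The first fails if zero steps count
as failures, as they do in the proof of Theorem~2 of \citet{lol}. The second
sums expectations over an index set that is itself random.

The \emph{potential argument} combines the objective and the step size parameter
into one quantity that decreases in expectation at every iteration
\citep{cms,bcms,ps}. See \citet{cs} for a survey and \citet{rb} for a recent
deterministic extension. The decrease depends on the step size, so one must
also show that the step size is not too small too often.

The idea of covering successes and failures by a single inequality comes from
this second line of work. Our inequality~\eqref{eq:key} corresponds to the
potential $F(x_t)-\frac12\eta_1\epsilon^2\sigma_t$. It gains a constant at every
iteration and is summed along each run, so no stopping time theorem is needed.

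\section{Stochastic quadratic regularization: SR2}\label{sec:sr2}

Call $\Reg$ prox-bounded if $\Reg+\frac1{2\nu}\|\cdot-z\|^2$ is bounded below
for some $\nu>0$ and $z\in\R^n$. Its threshold $\lambda\in(0,+\infty]$ is the
supremum of such $\nu$.

\begin{assumption}\label{as:basic}
$\nabla f$ is $L$-Lipschitz, and $\Reg$ is proper, lower semi-continuous and
prox-bounded with threshold $\lambda$.
\end{assumption}

The threshold is invariant under translation, so the uniform prox-boundedness
assumed by \citet{lol} is automatic.

\begin{definition}
If $\phi(x)$ is finite, the Fr\'echet subdifferential $\frsb\phi(x)$ consists of
the vectors $v$ such that $\phi(x+d)\ge\phi(x)+v^Td+o(\|d\|)$ as $d\to0$. A
point $x$ is \emph{stationary} if $0\in\frsb F(x)$.
\end{definition}

It is immediate from the definition that $\frsb\Reg(x)$ is convex and that
$\frsb F=\nabla f+\frsb\Reg$.

\begin{alg}[SR2]\label{alg:sr2}
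Choose $0<\eta_1\le\eta_2<1$, $0<\gamma_3\le1<\gamma_1\le\gamma_2$,
$\sigma_0\ge\sigma_{\min}>0$, and $x_0$ with $\Reg(x_0)<+\infty$. For
$t=0,1,\dots$:
\begin{enumerate}
\item Draw $\xi_t$, set $g_t:=\nabla f(x_t,\xi_t)$, and let $s_t$ minimize
  \[
    m_t(s):=g_t^Ts+\tfrac12\sigma_t\|s\|^2+\Reg(x_t+s).
  \]
\item Set $\rho_t:=\Delta F_t/\Delta\psi_t$, where
  \[
    \Delta F_t:=F(x_t)-F(x_t+s_t),\qquad
    \Delta\psi_t:=\Reg(x_t)-\Reg(x_t+s_t)-g_t^Ts_t.
  \]
\item If $\rho_t\ge\eta_1$, the iteration is a \emph{success} and
  $x_{t+1}:=x_t+s_t$. Otherwise it is a \emph{failure} and $x_{t+1}:=x_t$.
\item Choose
  \[
    \sigma_{t+1}\in
    \begin{cases}
      [\max\{\sigma_{\min},\gamma_3\sigma_t\},\,\sigma_t] & \text{if }\rho_t\ge\eta_2,\\
      {[\sigma_t,\,\gamma_1\sigma_t]} & \text{if }\eta_1\le\rho_t<\eta_2,\\
      {[\gamma_1\sigma_t,\,\gamma_2\sigma_t]} & \text{if }\rho_t<\eta_1.
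    \end{cases}
  \]
\end{enumerate}
\end{alg}

The choices made at iteration $t$ are $\mathcal{F}_{t+1}$-measurable and
otherwise arbitrary. Note that $\sigma_t\ge\sigma_{\min}$ for all $t$. If $m_t$
has no minimizer, we set $\rho_t:=0$, as \citet{lol} do for unbounded models.
If $s_t=0$, their algorithm leaves $\rho_t=0/0$ undefined. We allow any fixed
value for this ratio, so zero steps may be either successes or failures.

\begin{assumption}\label{as:step}
For some constant $\kappa_m>0$ and all $t$, we have $\E_t[g_t]=\nabla f(x_t)$
and, whenever $s_t$ exists,
\[
  |f(x_t+s_t)-f(x_t)-g_t^Ts_t|\le\kappa_m\|s_t\|^2 .
\]
\end{assumption}

Both assumptions are taken from \citet{lol}. We do not need their further
assumptions that $\frsb\Reg$ is nonempty and that sampled function values are
unbiased. Their algorithm also discards samples that violate the assumptions.
We omit this safeguard, which is never triggered when the assumptions hold.

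\section{Convergence analysis}\label{sec:conv}

Assumptions~\ref{as:basic} and~\ref{as:step} are in force throughout this
section. We begin with the standard properties of one step. Part~(ii) is due to
\citet{abo} for R2, and corresponds to Theorem~1 of \citet{lol}.

\begin{lemma}\label{lem:step}
Let $\ssucc:=\max\{2\kappa_m/(1-\eta_2),\,1/\lambda\}$.
\begin{enumerate}
\item[(i)] If $s_t$ exists, then $\Delta\psi_t\ge\frac12\sigma_t\|s_t\|^2$ and
  $-g_t-\sigma_ts_t\in\frsb\Reg(x_t+s_t)$.
\item[(ii)] If $\sigma_t>\ssucc$, then $s_t$ exists, and either $s_t=0$ or
  $\rho_t\ge\eta_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), expand $m_t(s_t)\le m_t(0)$ and $m_t(s_t)\le m_t(s_t+d)$, respectively.
For (ii), $\sigma_t>1/\lambda$ makes the proper lower semi-continuous function
$m_t$ coercive, so it has a minimizer. If $s_t\ne0$, then $\Delta\psi_t>0$
by~(i), and
\[
  \Delta\psi_t-\Delta F_t=f(x_t+s_t)-f(x_t)-g_t^Ts_t
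  \le\kappa_m\|s_t\|^2\le\frac{2\kappa_m}{\sigma_t}\Delta\psi_t
  \le(1-\eta_2)\Delta\psi_t. \qedhere
\]
\end{proof}

The next statement is Theorem~2 of \citet{lol}, and is not used in the
complexity proof. We keep their convexity argument, and use the finiteness of
the set of samples in place of the law of large numbers.

\begin{theorem}\label{th:finite}
W.p.1, if there are finitely many successes, then $x_t$ is eventually equal to
a stationary point.
\end{theorem}

\begin{proof}
After the last success, $x_t$ equals some $x^*$ and $\sigma_t\to\infty$. By
Lemma~\ref{lem:step}, $s_t=0$ for all large $t$, so
$-\nabla f(x^*,\xi)\in\frsb\Reg(x^*)$ for every sample $\xi$ that is drawn
infinitely often. L\'evy's Borel--Cantelli lemma
\citep[Section~12.15]{williams} states that, for events
$A_t\in\mathcal{F}_{t+1}$, w.p.1 $\sum_t\Prob_t(A_t)<\infty$ if only finitely
many $A_t$ occur. Hence $\Prob_t(\xi_t=\xi)\to0$ for every other sample. Pass to
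the limit in the finite sum
$\nabla f(x^*)=\sum_\xi\Prob_t(\xi_t=\xi)\nabla f(x^*,\xi)$ along a subsequence
on which the weights converge. This shows that $-\nabla f(x^*)$ is a convex
combination of elements of the convex set $\frsb\Reg(x^*)$.
\end{proof}

We turn to the main result. Let $\one_t$ be the indicator of success at
iteration $t$, and let $p_t:=\E_t[\one_t]$. Any product containing $\one_t$ is
understood to be zero at a failure.

\begin{definition}\label{def:mu}
If $p_t>0$, let
\[
  \Eh_t[X]:=\E_t[X\one_t]/p_t,\qquad \mu_t:=\Eh_t\big[\|s_t\|^2\big].
\]
If $p_t=0$, let $\mu_t:=+\infty$, unless $\Prob_t(s_t=0)=1$, in which case let
$\Eh_t:=\E_t$ and $\mu_t:=0$. Finally, let
$t(\epsilon):=\inf\{t\ge0\mid\mu_t\le\epsilon^2\}$.
\end{definition}

For $p_t>0$, $\mu_t$ is the measure $\E_{\hat\xi_t}[\|s^\xi\|^2]$ of
\citet{lol}, which is undefined for $p_t=0$. The exceptional case lets us drop
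their hypothesis that there are infinitely many successes. In that case $x_t$ is
stationary, as one sees by averaging $-g_t\in\frsb\Reg(x_t)$. Moreover, under a
fixed sampling law no success can follow, because a minimizer $s=0$ becomes the
only minimizer once $\sigma_t$ increases. So the exceptional case does not
arise on their runs.

\begin{theorem}[Main result]\label{th:main}
Suppose that $F(x_t)\ge\Flow$ for all $t$ and some constant $\Flow$. Let
\[
  D:=2(F(x_0)-\Flow)/\eta_1,\qquad
  \theta:=\sigma_{\min}\min\{1,\gamma_1-1\}.
\]
There is a random variable $Z\ge0$ with $\E[Z]\le D$ such that, w.p.1, for every
$\epsilon>0$, the inequality $\mu_t>\epsilon^2$ holds for at most
\begin{equation}\label{eq:bound}
  \frac1\theta\Big(\ssucc+\frac{D+Z}{\epsilon^2}\Big)
\end{equation}
consecutive iterations. In particular,
$\E[t(\epsilon)]\le(\ssucc+2D\epsilon^{-2})/\theta$ and, w.p.1,
\[
  t(\epsilon)=\mathcal{O}(\epsilon^{-2})\ \text{ for }\epsilon\in(0,1),
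  \qquad \liminf_{t\to\infty}\mu_t=0 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}(i), a success decreases $F$ by at least
$\frac12\eta_1\sigma_t\|s_t\|^2$, and a failure leaves $F$ unchanged. Therefore
\begin{equation}\label{eq:budget}
  \sum_{t\ge0}\sigma_t\|s_t\|^2\one_t\le D .
\end{equation}
Let $Z:=\sum_{t\ge0}\sigma_t\mu_t\one_t$. By the definition of $\mu_t$, we have
$\E_t[\sigma_t\mu_t\one_t]=\E_t[\sigma_t\|s_t\|^2\one_t]$, so $\E[Z]\le D$.

Every iteration satisfies
\begin{equation}\label{eq:key}
  \theta\le\sigma_{t+1}-\sigma_t+\sigma_t\one_t,
\end{equation}
since the right-hand side is $\sigma_{t+1}\ge\sigma_{\min}$ at a success, and at
least $(\gamma_1-1)\sigma_{\min}$ at a failure. Suppose that $\mu_t>\epsilon^2$
for $a\le t\le b$. Summing~\eqref{eq:key} over $a\le t<b$ and adding
$\theta\le\sigma_a$ gives
\[
  \theta\,(b-a+1)\le\sigma_b+\sum_{a\le t<b}\sigma_t\one_t
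  \le\sigma_b+Z/\epsilon^2 .
\]
If $\sigma_b\le\ssucc$, this proves~\eqref{eq:bound}. Otherwise, by
Lemma~\ref{lem:step}(ii), $s_b$ exists and is accepted whenever it is nonzero.
Since $\mu_b\ne0$, it follows that $p_b>0$, and~\eqref{eq:budget} yields
$\sigma_b\epsilon^2<\sigma_b\mu_b=\Eh_b[\sigma_b\|s_b\|^2]\le D$. This
proves~\eqref{eq:bound} again. The null sets discarded do not depend on
$\epsilon$.

The case $a=0$ shows that $t(\epsilon)$ is at most~\eqref{eq:bound}. As $Z$ is
finite w.p.1, letting $a$ be arbitrary shows that $\mu_t\le\epsilon^2$
infinitely often for every $\epsilon>0$.
\end{proof}

It remains to relate $\mu_t$ to the subdifferential of $F$. This is a direct
calculation, which we take unchanged from Theorem~4 of \citet{lol}; see also
\citet{xjy}.

\begin{theorem}\label{th:stat}
W.p.1, if $t=t(\epsilon)$ is finite, then
\begin{equation}\label{eq:stat}
  \Eh_t\big[\dist(0,\frsb F(x_t+s_t))^2\big]
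  \le3(L^2+\sigma_t^2)\,\epsilon^2
  +3\,\Eh_t\big[\|\nabla f(x_t)-g_t\|^2\big].
\end{equation}
Moreover, $\sigma_t\le\sigma_{\max}:=\max\{\sigma_0,\gamma_2\ssucc\}$ provided
that no earlier zero step increased the parameter. This proviso always holds
under the convention $0/0=1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}(i), $\frsb F(x_t+s_t)$ contains
\[
  \big(\nabla f(x_t+s_t)-\nabla f(x_t)\big)-\sigma_ts_t
  +\big(\nabla f(x_t)-g_t\big),
\]
whose squared norm is at most
$3(L^2+\sigma_t^2)\|s_t\|^2+3\|\nabla f(x_t)-g_t\|^2$. Apply $\Eh_t$ and use
$\mu_t\le\epsilon^2$. The bound on $\sigma_t$ follows by induction over $k<t$.
If $\sigma_k\le\ssucc$, then $\sigma_{k+1}\le\gamma_2\ssucc$. Otherwise
$\sigma_{k+1}\le\sigma_k$, by Lemma~\ref{lem:step}(ii) and the proviso.
\end{proof}

\citet{lol} work with $\sigma_t\le\sigma_{\max}$ for all $t$; their formula for
$\sigma_{\max}$ has a minimum where a maximum is needed. With that bound,
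\eqref{eq:stat} is their Theorem~4, with the same constant
$C:=3(L^2+\sigma_{\max}^2)$. Section~\ref{sec:ex2} shows that the estimate with
this constant is false without the proviso. Substituting into~\eqref{eq:stat}
gives the last statement.

\begin{corollary}
If, at $t=t(\epsilon)$, we have $\sigma_t\le\sigma_{\max}$ and
$\Eh_t[\|\nabla f(x_t)-g_t\|^2]\le\epsilon^2$, then
$\Eh_t[\dist(0,\frsb F(x_t+s_t))^2]\le(C+3)\epsilon^2$.
\end{corollary}

Since $C+3\ge1$, this implies their Corollary~1, which asserts the same
inequality with $(C+3)^2\epsilon^2$ on the right.

\section{Examples}\label{sec:ex}

The examples play no part in the proofs. They show that the random constant in
Theorem~\ref{th:main} and the proviso in Theorem~\ref{th:stat} cannot be
avoided. In both, the samples are independent uniform singletons,
$\sigma_0=\sigma_{\min}=\gamma_1=\gamma_2=2$ and $\eta_1=\eta_2=\frac14$. Both
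have $F\ge0$ and satisfy all the assumptions of \citet{lol}.

\subsection{There is no deterministic bound on the stopping time}

Take $n=N=2$, $\Reg=0$ and $x_0=(1,1)$, and let $f_i(x)$ be half the square of
the $i$th coordinate of $x$. If $\sigma_t=2$ and the sampled coordinate equals
$u\ne0$, the step halves that coordinate, and
\[
  \|s_t\|^2=\tfrac14u^2,\qquad
  \Delta\psi_t=\tfrac12u^2,\qquad
  \Delta F_t=\tfrac3{16}u^2,\qquad
  \rho_t=\tfrac38\ge\eta_2 .
\]
Thus every iteration is a success, $\sigma_t=2$ throughout,
Assumption~\ref{as:step} holds with $\kappa_m=\frac54$, and
$\mu_t=\frac18\|x_t\|^2$. If the first $k$ samples all equal $\{1\}$, the second
coordinate stays at $1$, so $\mu_t>\frac18$ for $t\le k$. Hence
\[
  \Prob\big(t(\tfrac14)>k\big)\ge2^{-k}\quad\text{for every }k .
\]
No deterministic number bounds $t(\frac14)$ w.p.1. The claim
$t(\epsilon)=\mathcal{O}(\epsilon^{-2})$ must therefore be understood in a
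probabilistic sense, as in Theorem~\ref{th:main}.

\subsection{Rejected zero steps affect the stationarity constant}\label{sec:ex2}

Let zero steps be failures. Fix $k\ge1$, and take $n=1$, $N=2^{k+1}$,
$r=1/(N-1)$ and $x_0=0$. Let $\Reg$ be $0$ on $\{0\}\cup[r,\infty)$ and
$+\infty$ elsewhere. Choose a smooth $h$ with support in $(-r,r)$ and
$h'(0)=1$, and set
\[
  f(x)=\tfrac12(x-1)^2,\qquad f_1=f+h,\qquad f_i=f-rh\quad(2\le i\le N).
\]
On $[r,\infty)$, every sampled gradient is exact. At $0$, the sample $\{1\}$
gives $g_t=0$ and $s_t=0$. The other samples give $g_t=-(1+r)$, with error $r$,
and a step that is either $0$ or at least $r$. Hence Assumption~\ref{as:step}
holds with $\kappa_m=\frac32$. We get $L=1$, $\sigma_{\max}=8$ and $C=195$ for
every $k$.

With positive probability, the first $k$ samples equal $\{1\}$ and the next one
does not. Then $x_t=0$ and $\sigma_t=2^{t+1}\le N$ for $t\le k$. At these
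iterations, every sample other than $\{1\}$ would give the step
$s=(1+r)/\sigma_t=rN/\sigma_t$, with ratio $(1-s/2)/(1+r)\ge\frac12$. So
$\mu_t=(rN/\sigma_t)^2$, and $t(\epsilon)=k$ for $\epsilon=r$. The accepted
point is $r$, where $\frsb F(r)=(-\infty,r-1]$. With $\sigma_{\max}$ in place of
$\sigma_t$, inequality~\eqref{eq:stat} would read
\[
  (1-r)^2\le198\,r^2,
\]
which is false for $k\ge4$. These runs have infinitely many successes, since
all later steps are nonzero exact gradient steps with
$\rho_t=1-1/(2\sigma_t)\ge\frac34$.

\section{Conclusion}\label{sec:concl}

The complexity bound for SR2 follows by summing~\eqref{eq:key} and comparing
the result with the total decrease~\eqref{eq:budget}. The argument uses neither
$\gamma_2$ nor $\gamma_3$, so it also covers rules that reset the parameter to
any value at least $\sigma_{\min}$ after a success. It does not use $L$ or the
unbiasedness of $g_t$ either, which serve only to relate the steps to
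stationarity. We have not optimized the constants. In particular, the term
of~\eqref{eq:bound} that does not depend on $\epsilon$ is linear in $\ssucc$,
whereas the counting argument gives a logarithm when it applies.

\begin{thebibliography}{99}

\bibitem[Aravkin et~al.(2022)]{abo}
A.~Y. Aravkin, R.~Baraldi, and D.~Orban.
A proximal quasi-Newton trust-region method for nonsmooth regularized
optimization. \emph{SIAM J. Optim.}, 32(2):900--929, 2022.

\bibitem[Blanchet et~al.(2019)]{bcms}
J.~Blanchet, C.~Cartis, M.~Menickelly, and K.~Scheinberg.
Convergence rate analysis of a stochastic trust-region method via
supermartingales. \emph{INFORMS J. Optim.}, 1(2):92--119, 2019.

\bibitem[Cartis et~al.(2022)]{cgt}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
\emph{Evaluation Complexity of Algorithms for Nonconvex Optimization}.
SIAM, 2022.

\bibitem[Chen et~al.(2018)]{cms}
R.~Chen, M.~Menickelly, and K.~Scheinberg.
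Stochastic optimization using a trust-region method and random models.
\emph{Math. Program.}, 169:447--487, 2018.

\bibitem[Curtis et~al.(2026)]{cqr}
F.~E. Curtis, X.~Qu, and D.~P. Robinson.
A stochastic proximal-gradient method for regularized generally constrained
continuous optimization. arXiv:2610.35752, 2026.

\bibitem[Curtis and Scheinberg(2020)]{cs}
F.~E. Curtis and K.~Scheinberg.
Adaptive stochastic optimization: A framework for analyzing stochastic
optimization algorithms. \emph{IEEE Signal Process. Mag.}, 37(5):32--42, 2020.

\bibitem[Diouane et~al.(2024)]{dho}
Y.~Diouane, M.~L. Habiboullah, and D.~Orban.
A proximal modified quasi-Newton method for nonsmooth regularized optimization.
arXiv:2409.19428, 2024.

\bibitem[Dussault and Orban(2021)]{do}
J.-P. Dussault and D.~Orban.
Scalable adaptive cubic regularization methods. arXiv:2103.16659, 2021.

\bibitem[Dzahini et~al.(2026)]{dsc}
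K.~J. Dzahini, S.~Shashaani, and C.~Cartis.
Sample complexity and scalability of adaptive-sampling trust-region methods for
zeroth-order stochastic optimization. Part~I: Common random numbers meet
supermartingales. arXiv:2611.10296, 2026.

\bibitem[Jin et~al.(2021)]{jsx}
B.~Jin, K.~Scheinberg, and M.~Xie.
High probability complexity bounds for adaptive step search based on stochastic
oracles. arXiv:2106.06454, 2021.

\bibitem[Lakhmiri et~al.(2022)]{lol}
D.~Lakhmiri, D.~Orban, and A.~Lodi.
A stochastic proximal method for nonsmooth regularized finite sum optimization.
arXiv:2206.06531, 2022.

\bibitem[Paquette and Scheinberg(2020)]{ps}
C.~Paquette and K.~Scheinberg.
A stochastic line search method with expected complexity analysis.
\emph{SIAM J. Optim.}, 30(1):349--376, 2020.

\bibitem[Rieussec and Bastin(2026)]{rb}
J.~Rieussec and F.~Bastin.
Structural conditions on trust-region radius updates. Part~I: First-order
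convergence and complexity. arXiv:2606.30202, 2026.

\bibitem[Williams(1991)]{williams}
D.~Williams. \emph{Probability with Martingales}.
Cambridge University Press, 1991.

\bibitem[Xu et~al.(2019)]{xjy}
Y.~Xu, R.~Jin, and T.~Yang.
Non-asymptotic analysis of stochastic methods for non-smooth non-convex
regularized problems. arXiv:1902.07672, 2019.

\end{thebibliography}
\end{document}
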